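\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\dive}{\operatorname{div}}
\newcommand{\dt}{{\Delta t}}
\newcommand{\ce}{c_{\rm eff}}
\newcommand{\U}{\mathcal U}
\newcommand{\PT}{\mathcal P_T}
\newcommand{\F}{\mathcal F}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\en}[1]{|\!|\!| #1|\!|\!|}
\newcommand{\wh}{\widehat}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}

\title[A half-order barrier for poroelasticity optimal control]{A half-order barrier for poroelasticity optimal control problems with clamped, drained boundaries and zero storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
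We determine the worst-case control error of the total pressure finite element method with dG(0) time stepping for a poroelastic body whose whole boundary is clamped and drained. The initial state and body force vanish, the cost includes fluid-pressure tracking, zero lies strictly between the control bounds, and the targets range over the unit ball of $L^2$. On any Lipschitz polygon or polyhedron, with fine quasi-uniform inf-sup stable meshes, this error is bounded above and below by multiples of
\[
 h+\frac{\dt}{s_0+\sqrt{\dt/\lambda}+\dt},
\]
uniformly in the Lam\'e parameter $\lambda\ge1$ and the storage coefficient $s_0\in[0,1]$. For zero storage and fixed $\lambda$, the order in time is therefore $1/2$, and neither adaptive time grids nor higher polynomial degrees improve it. On uniform grids, first order then fails even for a large constant target. If part of the boundary is traction free, the temporal term remains sharp for the time-discrete problem, with $s_0$ replaced by the coercivity constant of the effective mass.
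\end{abstract}

\maketitle

\section{Introduction}

The quasi-static Biot system \cite{Biot} couples the equilibrium of an elastic skeleton to the diffusion of a pore fluid. Eliminating the displacement leaves an implicit evolution equation $\partial_t(Mp)+Ap=g$ for the fluid pressure \cite{Showalter}. Here $A$ is the Darcy operator and $M$ is a nonlocal effective mass. The total pressure formulation \cite{OR,LMW} leads to finite element methods that remain stable for large values of the Lam\'e parameter $\lambda$.

Optimal control of this system was analyzed in \cite{BS}, and a two-field discretization was studied in \cite{KLS}. The closest work to ours is that of Lee \cite{Lee}, who combines the total pressure formulation with dG(0) time stepping and piecewise constant controls. For targets that are only square integrable, Lee obtains the error bound $O(h+\dt)$ familiar from the heat equation \cite{MV}. The bound is uniform in $\lambda$ when the storage coefficient $s_0$ has a positive lower bound. The proof uses $H^2$ regularity in space and an adjoint pressure in $H^1(0,T;L^2(\Omega))$. The latter comes from the coercivity of $M$, which holds also at $s_0=0$ because part of the boundary is assumed to be traction free. That assumption is made in \cite{KLS,LeeVisco} as well.

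We ask how the error depends on the coercivity constant $\ce$ of $M$, and what remains when this constant is zero. A constant pressure does not deform a fully clamped body, so at zero storage $M$ annihilates constants. Earlier work deals with this kernel by using mean-free pressures, for which $H^1$ regularity in time is available under suitable assumptions \cite{BMW}. Kreuzer and Zanotti \cite{KZ1,KZ2} impose a zero mean even when the boundary is drained. They point out that, in their setting, uniform control of the mean pressure is lost as $s_0\downarrow0$ \cite[Remarks~2.6 and~2.7]{KZ1}.

We impose no mean constraint. One might expect the kernel to be harmless, since no nonzero constant belongs to $H^1_0(\Omega)$. In fact it removes half of the smoothing in time: the resolvent $(zM+A)^{-1}$ decays exactly like $|z|^{-1/2}$. Our results concern a drained boundary, zero initial data and body force, a positive pressure tracking weight, and control bounds $l_p\le0<L_p$. They are the following.
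\begin{enumerate}
\item For a clamped body and $l_p<0$, the worst-case control error of the scheme in \cite{Lee} over $L^2$ targets is comparable to $h+\dt/(s_0+\sqrt{\dt/\lambda}+\dt)$ on fine quasi-uniform stable meshes (Corollary~\ref{cor:main}). No convexity or $H^2$ regularity is assumed.
\item For general mechanical boundary conditions and $l_p<0$, the worst-case error of the time-discrete problem is comparable to $\dt/(\ce+\sqrt{\dt/\lambda}+\dt)$. The lower bound holds for every spatial discretization, so it also applies in the setting of \cite{Lee}. For $s_0=0$, fixed $\lambda$, and a traction-free window of small radius $\rho$, it is of order $\dt^{1/2}$ as long as $\dt\ge\rho^{2d}$ (Proposition~\ref{prop:window}).
\item For a clamped body with $s_0=0$, fixed $\lambda$ and $l_p<0$, there is a single pair of targets whose optimal control cannot be approximated at any order above $1/2$ by piecewise polynomials in time, whatever the grids and the degree (Theorem~\ref{thm:single}).
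\item For a clamped body with $s_0=0$ and fixed $\lambda$, targets that are $H^1$ in time give the bound $O(h+\dt|\log\dt|^{1/2})$. A large constant target shows that the logarithm is necessary (Theorems~\ref{thm:smooth} and~\ref{thm:constant}). If $l_p=0$, an explicit oscillating target gives order $1/2$ also for the cell averages of the state (Theorem~\ref{thm:state}).
\end{enumerate}

Several of our tools are classical. Resolvents with fractional decay are the subject of the abstract theory in \cite{FY}. The comparison of continuous and discrete transfer functions follows the approach of convolution quadrature \cite{Lubich}, and the translation argument in the appendix adapts that of Savar\'e \cite{Savare}. To our knowledge, the half-order resolvent estimate for the Biot system and the resulting two-sided error bounds are new.

Section~\ref{sec:model} contains the resolvent estimates. Section~\ref{sec:ocp} states the control problem and constructs oscillating optimal controls. Section~\ref{sec:fem} recalls the discretization. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

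\section{Problem formulation and well-posedness}\label{sec:model}

\subsection{Notation and function spaces}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polygon or polyhedron. The clamped boundary $\Gamma_D$ contains a fixed set $\Gamma_0$ of positive surface measure. The traction-free boundary $\Gamma_N=\partial\Omega\setminus\Gamma_D$ may be empty. We fix $T,\mu,\alpha,\kappa_p>0$ and let
\[
 \lambda\ge1,\qquad 0\le s_0\le1,\qquad s_1:=s_0+\lambda^{-1}\alpha^2 .
\]
Set $V=\{v\in H^1(\Omega)^d:v|_{\Gamma_D}=0\}$ and $Q=H^1_0(\Omega)$, and define
\[
 a_u(u,v)=(2\mu\varepsilon(u),\varepsilon(v))_\Omega,\quad
 b(r,v)=-(r,\dive v)_\Omega,\quad
 (p,q)_Q=(\kappa_p\nabla p,\nabla q)_\Omega .
\]
We put $\|v\|_V^2=a_u(v,v)$ and $A=-\kappa_p\Delta:Q\to Q^*$. The norm of $H^k(\Omega)$ is $\|\cdot\|_k$. For functions of space and time, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2_tL^2_x=L^2(0,T;L^2(\Omega))$, and $H^\theta_t$ stands for $H^\theta(0,T;L^2(\Omega))$. Operator norms are taken between $L^2$ spaces. The spatial mean and the mean-free part of $q$ are
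\[
 \av q=|\Omega|^{-1}(q,1)_\Omega,\qquad q^\circ=q-\av q .
\]
The Fourier transform in time is $\F$. Forms are extended sesquilinearly when complex functions occur.

Positive constants $c,C$ may depend on $\Omega,\Gamma_0,T,\mu,\alpha,\kappa_p$, on the weights and bounds in Section~\ref{sec:ocp}, and on the mesh constants in Section~\ref{sec:fem}. They do not depend on $\lambda,s_0,\Gamma_N,h,\dt$. The only exception is that they may depend on $\lambda$ in statements where $\lambda$ is said to be fixed. We write $X\asymp Y$ for $cY\le X\le CY$.

\subsection{Governing equations and effective mass}

For $p\in L^2(\Omega)$, let $(\U p,\PT p)\in V\times L^2(\Omega)$ solve
\begin{equation}\label{eq:mech}
 \mathcal B\bigl((\U p,\PT p),(v,q)\bigr)=-\lambda^{-1}\alpha(p,q)_\Omega
 \qquad\forall (v,q)\in V\times L^2(\Omega),
\end{equation}
where $\mathcal B$ is the symmetric form
\[
 \mathcal B((w,r),(v,q))=a_u(w,v)+b(r,v)+b(q,w)-\lambda^{-1}(r,q)_\Omega .
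\]
As in \cite{Lee}, the effective mass is
\[
 Mp:=s_1p-\lambda^{-1}\alpha\PT p=s_0p+\alpha\dive\U p .
\]
With fluid source $g$, zero body force and zero initial fluid content, the Biot system reads
\begin{equation}\label{eq:state}
 \partial_t(Mp)+Ap=g,\qquad (Mp)(0)=0,\qquad (u,p_T)=(\U p,\PT p).
\end{equation}
The operator $M$ is self-adjoint because $\mathcal B$ is symmetric. Testing \eqref{eq:mech} with $(\U p,-\PT p)$ gives the first of the following identities, and the second follows from it:
\begin{align}
 \lambda^{-1}\alpha(p,\PT p)_\Omega&=\|\U p\|_V^2+\lambda^{-1}\|\PT p\|_0^2,\label{eq:id1}\\
 (Mp,p)_\Omega&=s_0\|p\|_0^2+\|\U p\|_V^2+\lambda^{-1}\|\PT p-\alpha p\|_0^2 .\label{eq:id2}
\end{align}
Thus $s_0\le M\le s_1$ and $\|\U p\|_1\le C\|p\|_0$. We denote the best coercivity constant by
\[
 \ce:=\inf_{0\ne q\in L^2(\Omega)}\frac{(Mq,q)_\Omega}{\|q\|_0^2}\ \ge s_0 .
\]

\begin{lemma}\label{lem:mass}
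For all $q\in L^2(\Omega)$,
\[
 (Mq,q)_\Omega\asymp\ce\|q\|_0^2+\lambda^{-1}\|q^\circ\|_0^2 .
\]
If $\Gamma_N=\emptyset$, then $\U1=0$, $\ce=s_0$, and $\|\U q\|_1\le C\lambda^{-1}\|q^\circ\|_0$.
\end{lemma}

\begin{proof}
The inf-sup condition for the divergence on $H^1_0(\Omega)^d\subset V$ gives
\begin{equation}\label{eq:PT}
 \|(\PT q)^\circ\|_0\le C\|\U q\|_V .
\end{equation}
Hence $\alpha\|q^\circ\|_0\le\|\PT q-\alpha q\|_0+C\|\U q\|_V$. By \eqref{eq:id2}, we obtain $s_1\|q^\circ\|_0^2\le C(Mq,q)_\Omega$, which proves the lower bound.

Let $\sigma=\av{M1}\le s_1$. Since $\av q=q-q^\circ$,
\[
 \sigma\|q\|_0^2=(M\av q,\av q)_\Omega+\sigma\|q^\circ\|_0^2
 \le2(Mq,q)_\Omega+3s_1\|q^\circ\|_0^2\le C(Mq,q)_\Omega .
\]
Therefore $\sigma\le C\ce$. The upper bound follows from $(Mq,q)_\Omega\le2\sigma\|q\|_0^2+2s_1\|q^\circ\|_0^2$.

If $\Gamma_N=\emptyset$, then $(0,\alpha)$ solves \eqref{eq:mech} for $p=1$, so $\U1=0$ and $M1=s_0$. Applying \eqref{eq:id1} and \eqref{eq:PT} to $q^\circ$ gives $\|\U q\|_V^2\le C\lambda^{-1}\|q^\circ\|_0\|\U q\|_V$.
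\end{proof}

\subsection{Resolvent estimates via mechanical Schur complement}

For $s\ge0$ define
\[
 \Psi(s):=1+\sqrt{s/\lambda}+\ce s,\qquad
 \en q_s^2:=s(Mq,q)_\Omega+\|q\|_Q^2 .
\]
Both $\Psi(s)$ and $s/\Psi(s)$ are nondecreasing, and $\sqrt{ss_1}\le C\Psi(s)$.

\begin{lemma}\label{lem:trace}
For $q\in Q$ and $s\ge0$,
\[
 \Psi(s)\|q\|_0^2+\sqrt{s/\lambda}\,\|q^\circ\|_0\|q\|_Q\le C\en q_s^2 .
\]
\end{lemma}

\begin{proof}
The bound on the second term follows from Lemma~\ref{lem:mass} and Young's inequality. The trace of $q^\circ$ on $\partial\Omega$ is the constant $-\av q$. The trace inequality $\|v\|_{L^2(\partial\Omega)}^2\le C\|v\|_0\|v\|_1$ \cite[Theorem~1.5.1.10]{Grisvard}, applied to $v=q^\circ$, and Poincar\'e's inequality give
\[
 \|q\|_0^2=|\Omega|\,|\av q|^2+\|q^\circ\|_0^2\le C\|q^\circ\|_0\|q\|_Q .
\]
This bounds $\sqrt{s/\lambda}\,\|q\|_0^2$. The bound on $(1+\ce s)\|q\|_0^2$ is immediate.
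\end{proof}

For $\operatorname{Re}z\ge0$, the Lax--Milgram lemma defines $R(z):=(zM+A)^{-1}:Q^*\to Q$. On $L^2(\Omega)$ we have $R(z)^*=R(\bar z)$.

\begin{theorem}\label{thm:resolvent}
Let $\operatorname{Re}z\ge0$, $s=|z|$, $g\in L^2(\Omega)$ and $w=R(z)g$. Then
\begin{align}
 \Psi(s)\|w\|_0+\Psi(s)^{1/2}\en w_s&\le C\|g\|_0,\label{eq:R1}\\
 \Psi(s)^{-1/2}\|Aw\|_0+\|w\|_{L^\infty(\Omega)}&\le C\|g\|_0,\label{eq:R2}\\
 |\av{R(z)1}|&\asymp1/\Psi(s).\label{eq:R3}
\end{align}
\end{theorem}

\begin{proof}
Since $\operatorname{Re}z\ge0$,
\begin{equation}\label{eq:coer}
 \en w_s^2\le\sqrt2\,\bigl|z(Mw,w)_\Omega+\|w\|_Q^2\bigr|=\sqrt2\,|(g,w)_\Omega| .
\end{equation}
Together with Lemma~\ref{lem:trace}, this proves \eqref{eq:R1}. Next,
\[
 \|Aw\|_0\le\|g\|_0+s\|Mw\|_0\le\|g\|_0+\sqrt{ss_1}\,\en w_s\le C\Psi(s)^{1/2}\|g\|_0 .
\]
The Dirichlet heat kernel is dominated by a Gaussian, so $e^{-tA}$ maps $L^r$ to $L^\infty$ with norm at most $Ct^{-d/(2r)}$. We use this with $r=6$ and $r=2$ in the identity $w=e^{-tA}w+\int_0^te^{-t'A}Aw\,dt'$. As $d\le3$ and $Q\subset L^6(\Omega)$,
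\[
 \|w\|_{L^\infty(\Omega)}\le C\bigl(t^{-1/4}\|w\|_Q+t^{1/4}\|Aw\|_0\bigr),\qquad0<t\le1 .
\]
The choice $t=\Psi(s)^{-2}$ proves \eqref{eq:R2}.

The upper bound in \eqref{eq:R3} is contained in \eqref{eq:R1}. For the lower bound take $g=1$ and
\[
 \psi(x)=\min\{1,\operatorname{dist}(x,\partial\Omega)/\delta\},\qquad
 \delta=\bigl(1+\sqrt{s/\lambda}\bigr)^{-1}.
\]
Then $(1,\psi)_\Omega\ge c$, $\|\psi^\circ\|_0^2\le\|1-\psi\|_0^2\le C\delta$, and $\|\psi\|_Q^2\le C/\delta$. Lemma~\ref{lem:mass} gives $\en\psi_s^2\le C\Psi(s)$. Testing the equation for $w$ with $\psi$ yields $c\le\en w_s\en\psi_s$. Now \eqref{eq:coer} gives $|(1,w)_\Omega|\ge c/\Psi(s)$.
\end{proof}

\begin{rmk}
The one-dimensional case is explicit. Let $\Omega=(0,1)$ be clamped, with $s_0=0$ and $\kappa_p=\alpha^2/(\lambda+2\mu)=1$. Then $Mp=p^\circ$ and
\[
 \av{R(z)1}=\frac{\coth(\sqrt z/2)}{2\sqrt z}-\frac1z .
\]
The body cannot store any net amount of fluid. A uniform source of frequency $s$ must therefore leave through a boundary layer of width $s^{-1/2}$, which requires a pressure of size $s^{-1/2}$ in the whole interior.
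\end{rmk}

\subsection{Existence and uniqueness of weak solutions}

\begin{definition}
A weak solution of \eqref{eq:state} is a function $p\in L^2(0,T;Q)$ with $Mp\in H^1(0,T;Q^*)$ that satisfies \eqref{eq:state} in $Q^*$.
\end{definition}

\begin{proposition}\label{prop:S}
For each $g\in L^2_tL^2_x$ there is exactly one weak solution $p=Sg$. For any extension of $g$ to $L^2(\mathbb R;L^2(\Omega))$ that vanishes for $t<0$, the function $\F^{-1}[R(i\omega)\F g]$ vanishes for $t<0$ and equals $Sg$ on $(0,T)$. The operator $S:L^2_tL^2_x\to L^2(0,T;Q)$ is uniformly bounded. Its $L^2_tL^2_x$ adjoint $S^*$ is obtained from $S$ by reversing time.
\end{proposition}

\begin{proof}
The map $z\mapsto R(z)$ is holomorphic and bounded from $L^2(\Omega)$ to $Q$ on the closed right half-plane. By the Paley--Wiener theorem, $p=\F^{-1}[R(i\omega)\F g]\in L^2(\mathbb R;Q)$ vanishes for $t<0$. It solves the differential equation on $\mathbb R$, so $Mp\in H^1(\mathbb R;Q^*)$ and $(Mp)(0)=0$.

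If $p$ is a weak solution with $g=0$, then $Mp(t)+A\int_0^tp=0$. Pairing with $p(t)$ and integrating gives $\int_0^t(Mp,p)_\Omega+\frac12\|\int_0^tp\|_Q^2=0$, so $p=0$. The last assertion follows from $R(i\omega)^*=R(-i\omega)$.
\end{proof}

By uniqueness, $Sg$ is the solution constructed in \cite{Lee} whenever the assumptions made there hold.

\section{Optimal control problem}\label{sec:ocp}

\subsection{Optimality conditions}

Fix weights $\alpha_{u,C}\ge0$, $\alpha_{p,C}>0$, $\gamma_p>0$ and finite bounds $l_p\le0<L_p$. For targets $u_C,p_C$ in $L^2_tL^2_x$, put
\[
 Op=(\alpha_{u,C}^{1/2}\,\U p,\ \alpha_{p,C}^{1/2}\,p),\qquad G=OS,\qquad
 y_C=(\alpha_{u,C}^{1/2}\,u_C,\ \alpha_{p,C}^{1/2}\,p_C).
\]
The problem of \cite{Lee} is to minimize
\[
 j(m)=\tfrac12\|Gm-y_C\|^2+\tfrac{\gamma_p}2\|m\|^2
 \qquad\text{subject to }l_p\le m\le L_p\text{ a.e.}
\]
The functional is continuous and strongly convex, so it has a unique minimizer $\wh m$. Write $\wh p=S\wh m$, $\wh u=\U\wh p$ and $\mathcal P(r)=\max\{l_p,\min\{r,L_p\}\}$. The minimizer is characterized by
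\begin{equation}\label{eq:opt}
 \wh m=\mathcal P(-\wh q/\gamma_p),\qquad
 \wh q=S^*\bigl(\alpha_{p,C}(\wh p-p_C)+\alpha_{u,C}\,\U^*(\wh u-u_C)\bigr).
\end{equation}
Here $\wh q=G^*(G\wh m-y_C)$ is the adjoint pressure. From $j(\wh m)\le j(0)$ we get
\begin{equation}\label{eq:apriori}
 \|\wh m\|+\|G\wh m-y_C\|+\|\wh q\|_{L^2(0,T;Q)}\le C\|y_C\| .
\end{equation}

\subsection{Manufactured optimal controls}

\begin{lemma}\label{lem:manufactured}
Let $g\in L^2_tL^2_x$, and suppose that $w=S^*g$ satisfies $l_p\le w\le L_p$. Then $w$ is the optimal control for a pair of targets with $\|y_C\|\le C\|g\|$.
\end{lemma}

\begin{proof}
Take $u_C=\U Sw$ and $p_C=Sw+\gamma_pg/\alpha_{p,C}$. Then \eqref{eq:opt} holds with $\wh m=w$ and $\wh q=-\gamma_pw$.
\end{proof}

\begin{lemma}\label{lem:waves}
For every $\omega>0$ there is $g_\omega$ such that $w_\omega=S^*g_\omega$ satisfies
\[
 \|g_\omega\|+\|w_\omega\|_{L^\infty((0,T)\times\Omega)}\le C,\qquad
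 \av{w_\omega(t)}=a_\omega\cos(\omega t+\phi_\omega)\quad\text{on }(0,T/2),
\]
with $\phi_\omega\in\mathbb R$ and $a_\omega\asymp1/\Psi(\omega)$.
\end{lemma}

\begin{proof}
Let $\xi=R(-i\omega)1$, $\chi(t)=\min\{1,2(T-t)/T\}$ and $w_\omega=\chi\operatorname{Re}(e^{i\omega t}\xi)$. Then $w_\omega(T)=0$ and
\[
 -\partial_t(Mw_\omega)+Aw_\omega=\chi\cos\omega t-\chi'\operatorname{Re}(e^{i\omega t}M\xi)=:g_\omega .
\]
All the bounds follow from Theorem~\ref{thm:resolvent}.
\end{proof}

\section{Finite element discretization and discrete optimal control}\label{sec:fem}

\subsection{Finite element spaces}

Let $\mathcal T_h$ be a family of conforming shape-regular simplicial meshes. Let $V_h\subset V$ and $Q_{T,h}$ be the continuous $\mathbb P_2$ and $\mathbb P_1$ spaces, and set $Q_h=Q_{T,h}\cap Q$. We assume the Taylor--Hood stability condition
\begin{equation}\label{eq:infsup}
 \sup_{0\ne v_h\in V_h\cap H^1_0(\Omega)^d}\frac{b(r_h,v_h)}{\|v_h\|_1}\ge c\|r_h^\circ\|_0
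 \qquad\forall r_h\in Q_{T,h},
\end{equation}
which holds under mild conditions on the meshes \cite{BBF}. Since $\lambda$ is finite, $Q_{T,h}$ needs no mean constraint.

For $p\in L^2(\Omega)$, let $(\U_hp,\mathcal P_{T,h}p)\in V_h\times Q_{T,h}$ be the Galerkin solution of \eqref{eq:mech}. Define $M_h=s_1-\lambda^{-1}\alpha\mathcal P_{T,h}$ on all of $L^2(\Omega)$. Identities \eqref{eq:id1}--\eqref{eq:id2} and the proof of Lemma~\ref{lem:mass} carry over, with \eqref{eq:infsup} giving \eqref{eq:PT}. Thus $M_h$ is self-adjoint, $0\le M_h\le s_1$, and $\|\U_h\|\le C$. If $\Gamma_N=\emptyset$, then moreover
\begin{equation}\label{eq:Mh}
 (M_hq,q)_\Omega\asymp s_0\|q\|_0^2+\lambda^{-1}\|q^\circ\|_0^2\asymp(Mq,q)_\Omega
 \qquad\forall q\in L^2(\Omega).
\end{equation}

\subsection{Time discretization and discrete optimal control problem}

Let $\dt=T/N$, $t_k=k\dt$ and $I_k=(t_{k-1},t_k]$. Write $\bar g^k$ for the mean of $g$ on $I_k$, and $d_tp^k=(p^k-p^{k-1})/\dt$. For our data, the scheme of \cite{Lee} is equivalent to $p_h^0=0$,
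\begin{equation}\label{eq:scheme}
 (M_hd_tp_h^k,q_h)_\Omega+(p_h^k,q_h)_Q=(\bar g^k,q_h)_\Omega\qquad\forall q_h\in Q_h,
\end{equation}
and $(u_h^k,p_{T,h}^k)=(\U_hp_h^k,\mathcal P_{T,h}p_h^k)$. Each step is uniquely solvable, also when $\ce=0$.

Let $S_{h,\dt}g$ equal $p_h^k$ on $I_k$. Define $O_h$ like $O$, with $\U_h$ in place of $\U$, and put $G_h=O_hS_{h,\dt}$. The discrete control $\wh m_h$ minimizes
\[
 \tfrac12\|G_hm-y_C\|^2+\tfrac{\gamma_p}2\|m\|^2
\]
among the admissible controls that are constant on each cell $I_k\times K$, $K\in\mathcal T_h$. This functional differs by a constant from the one in \cite{Lee}, where the targets are averaged in time. The corresponding states are $\wh p_h$ and $\wh u_h$.

We also use the \emph{time-discrete problem}. It keeps $M$, $Q$ and $\U$, and its controls are piecewise constant in time only. Its solution operator is $S_\dt$ and its optimal control is $\wh m_\dt$.

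\section{A priori error analysis}\label{sec:upper}

The error in time will be measured by
\[
 \Theta:=\frac1{\Psi(1/\dt)}=\frac{\dt}{\ce+\sqrt{\dt/\lambda}+\dt}.
\]
When $\Gamma_N=\emptyset$, let $R_h(z):L^2(\Omega)\to Q_h$ be the Galerkin solution operator for $zM_h+A$. By \eqref{eq:Mh}, the proof of \eqref{eq:R1} applies to $R_h$. We define $S_h$ from $R_h$ as in Proposition~\ref{prop:S}.

\subsection{Discretization error in time}

\begin{lemma}\label{lem:time}
Let $W(s)=\dt\,s/\Psi(s)$ for $s\le1/\dt$, and $W(s)=\Theta$ otherwise. If $g\in L^2_tL^2_x$ is extended by zero, then
\[
 \|(S-S_\dt)g\|^2\le C\int_{\mathbb R}W(|\omega|)^2\|\F g(\omega)\|_0^2\,d\omega\le C\Theta^2\|g\|^2 .
\]
If $\Gamma_N=\emptyset$, the same holds for $S_h-S_{h,\dt}$. The adjoints satisfy the same bounds.
\end{lemma}

\begin{proof}
Put $\delta=\delta(\omega)=(1-e^{-i\omega\dt})/\dt$. Then $\operatorname{Re}\delta\ge0$ and $|\delta|\le2/\dt$. Consider the scheme for all $k\in\mathbb Z$. For square summable data it has a unique solution in $\ell^2(\mathbb Z;Q)$, given by the Fourier series multiplier $R(\delta)$. If the data vanish for $k\le0$, this is the solution of the forward recursion, which is square summable by testing with $p^k$. We may therefore regard $S$ and $S_\dt$ as operators on $L^2(\mathbb R;L^2(\Omega))$, and in this proof we take norms on that space. Write $g=g_1+g_2$, where $\F g_1$ is the restriction of $\F g$ to $|\omega|\le1/\dt$.

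\emph{High frequencies.} By \eqref{eq:R1}, $\|Sg_2\|\le C\Theta\|g_2\|$. Define $H$ by $\F H=\F g_2/(i\omega)$. Then $\bar g_2^k=d_tH(t_k)$ and
\[
 \dt\sum_k\|H(t_k)\|_0^2\le2\|H\|^2+2\dt^2\|g_2\|^2\le4\dt^2\|g_2\|^2 .
\]
Since $s/\Psi(s)$ is nondecreasing,
\[
 \|S_\dt g_2\|\le2\dt\,\sup_\omega\|\delta R(\delta)\|\,\|g_2\|\le C\Theta\|g_2\| .
\]

\emph{Low frequencies.} Define $y\in H^1(\mathbb R;Q)$ by $\F y=\frac{\delta}{i\omega}R(\delta)\F g_1$. For all $t$,
\[
 M\frac{y(t)-y(t-\dt)}{\dt}+Ay(t)=\frac1\dt\int_{t-\dt}^tg_1 .
\]
Hence $S_\dt g_1=y(t_k)$ on $I_k$, and
\[
 \|(S_\dt-S)g_1\|\le\dt\|\partial_ty\|+\|y-Sg_1\| .
\]
For $s=|\omega|\le1/\dt$ we have $s/2\le|\delta|\le s$ and $|\delta-i\omega|\le\dt\,s^2/2$. The first term has the multiplier $\dt\,\delta R(\delta)$, whose norm is at most $CW(s)$. The second has the multiplier
\[
 \Bigl(\frac\delta{i\omega}-1\Bigr)R(\delta)+(i\omega-\delta)R(\delta)MR(i\omega).
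\]
By \eqref{eq:R1}, $\|M^{1/2}R(z)\|^2\le C/(|z|\Psi(|z|))$. Thus $\|R(\delta)MR(i\omega)\|\le C/(s\Psi(s))$, and this multiplier also has norm at most $CW(s)$. Finally, $W\le\Theta$.

Only \eqref{eq:R1} was used, so the proof applies on $Q_h$. The adjoint operators, continuous and discrete, are obtained by reversing time.
\end{proof}

\subsection{Discretization error in space}

The next estimate contains the mean-free parts of its arguments. This compensates for the slow decay of the resolvent.

\begin{lemma}[Mass consistency]\label{lem:consistency}
Let $\Gamma_N=\emptyset$. For $p,q\in Q$,
\begin{align*}
 |((M-M_h)p,q)_\Omega|&\le Ch\lambda^{-1}\bigl(\|p^\circ\|_0\|p\|_Q\|q^\circ\|_0\|q\|_Q\bigr)^{1/2},\\
 \|(\U-\U_h)p\|_0&\le Ch\|p\|_Q .
\end{align*}
\end{lemma}

\begin{proof}
Let $e_p=((\U-\U_h)p,(\PT-\mathcal P_{T,h})p)$. Proposition~\ref{prop:app} with $F=0$ and Lemma~\ref{lem:mass} give
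\[
 \|e_p\|_{H^1\times L^2}^2\le Ch\|p\|_Q\|\U p\|_1\le Ch\lambda^{-1}\|p^\circ\|_0\|p\|_Q .
\]
By \eqref{eq:mech} and Galerkin orthogonality,
\[
 ((M-M_h)p,q)_\Omega=\mathcal B(e_p,(\U q,\PT q))=\mathcal B(e_p,e_q).
\]
This proves the first bound.

For $F\in L^2(\Omega)^d$, let $Y$ solve $\mathcal B(Y,(v,r))=(F,v)_\Omega$ for all $(v,r)$, and let $Y_h$ be its Galerkin approximation. Proposition~\ref{prop:app} gives $\|Y-Y_h\|_{H^1\times L^2}\le Ch^{1/2}\|F\|_0$. The second bound follows from $(F,(\U-\U_h)p)_\Omega=\mathcal B(Y-Y_h,e_p)$.
\end{proof}

\begin{lemma}\label{lem:space}
If $\Gamma_N=\emptyset$, then $\|S-S_h\|+\|\U S-\U_hS_h\|\le Ch$.
\end{lemma}

\begin{proof}
We have $\U S-\U_hS_h=(\U-\U_h)S+\U_h(S-S_h)$. By Lemma~\ref{lem:consistency} and Plancherel's theorem, it suffices to prove $\|R(z)-R_h(z)\|\le Ch$ for $z=i\omega$. Put $s=|\omega|$. If $ss_1h^2\ge1$, then $\Psi(s)\ge c/h$, and both operators have norm at most $Ch$.

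Assume now that $ss_1h^2\le1$. Let $\widetilde R(z)=(zM_h+A)^{-1}$, with values in the continuous space $Q$. By \eqref{eq:Mh} and $M_h\le s_1$, it satisfies \eqref{eq:R1}--\eqref{eq:R2}. For $\|g\|_0=\|f\|_0=1$ set
\[
 w=\widetilde R(z)g,\qquad y=R(\bar z)f,\qquad\widetilde y=\widetilde R(\bar z)f .
\]
The resolvent identity and Lemmas~\ref{lem:consistency} and~\ref{lem:trace} give
\[
 |((R-\widetilde R)(z)g,f)_\Omega|=s\,|((M_h-M)w,y)_\Omega|
 \le Ch\sqrt{s/\lambda}\,\en w_s\en y_s\le Ch .
\]
Next, $R_h(z)g$ is the Galerkin approximation of $w$. Let $\mathcal I_h$ be the Scott--Zhang projection \cite{SZ}. C\'ea's lemma, based on \eqref{eq:coer}, and duality yield
\[
 |((\widetilde R-R_h)(z)g,f)_\Omega|\le C\en{w-\mathcal I_hw}_s\en{\widetilde y-\mathcal I_h\widetilde y}_s .
\]
Because $\mathcal I_h$ is a projection, $\|w-\mathcal I_hw\|_0\le Ch\|w-\mathcal I_hw\|_Q$. Using $ss_1h^2\le1$, \eqref{eq:scalar} and \eqref{eq:R1}--\eqref{eq:R2}, we get
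\[
 \en{w-\mathcal I_hw}_s^2\le C\|w-\mathcal I_hw\|_Q^2\le Ch\|Aw\|_0\|w\|_Q\le Ch .
\]
The same bound holds for $\widetilde y$.
\end{proof}

\subsection{Main error estimates for the control}

Write $q_h(m)=G_h^*(G_hm-y_C)$. This function is piecewise constant in time, because $G_hm$ depends only on the averages $\bar m^k$.

\begin{lemma}\label{lem:control}
If $\Gamma_N=\emptyset$, then $\|\wh m-\wh m_h\|\le C\bigl(h\|y_C\|+\|\wh q-q_h(\wh m)\|\bigr)$.
\end{lemma}

\begin{proof}
Let $\Pi$ take averages over the cells $I_k\times K$, and set $n=\mathcal P(-\Pi\wh q/\gamma_p)$. Both $n$ and $\wh m_h$ are discrete admissible controls, so
\[
 (\gamma_pn+\wh q,\wh m_h-n)\ge0,\qquad(\gamma_p\wh m_h+q_h(\wh m_h),n-\wh m_h)\ge0 .
\]
Adding these inequalities and using $G_h^*G_h\ge0$ gives
\[
 \gamma_p\|n-\wh m_h\|\le\|q_h(n)-\wh q\|\le C\|n-\wh m\|+\|q_h(\wh m)-\wh q\| .
\]
Furthermore,
\[
 \gamma_p\|n-\wh m\|\le\|\wh q-\Pi\wh q\|\le Ch\|\wh q\|_{L^2(0,T;Q)}+\|\wh q-q_h(\wh m)\|,
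\]
since averaging in time is the best approximation by functions that are piecewise constant in time. We conclude with \eqref{eq:apriori}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let the targets belong to $L^2_tL^2_x$. If $\Gamma_N=\emptyset$, then
\[
 \|\wh m-\wh m_h\|+\|\wh p-\wh p_h\|+\|\wh u-\wh u_h\|\le C(h+\Theta)\|y_C\| .
\]
For arbitrary $\Gamma_N$, the time-discrete control satisfies $\|\wh m-\wh m_\dt\|\le C\Theta\|y_C\|$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:time} and~\ref{lem:space}, the operators $S-S_{h,\dt}$, $\U S-\U_hS_{h,\dt}$ and $G-G_h$ have norm at most $C(h+\Theta)$. The control estimate follows from Lemma~\ref{lem:control}, \eqref{eq:apriori} and
\begin{equation}\label{eq:split}
 \wh q-q_h(\wh m)=(G-G_h)^*(G\wh m-y_C)+G_h^*(G-G_h)\wh m .
\end{equation}
The state estimates then follow by the triangle inequality. For the time-discrete problem, the same argument applies with $\Pi$ averaging only in time. No term containing $h$ appears, and Lemma~\ref{lem:space} is not needed.
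\end{proof}

\begin{theorem}\label{thm:smooth}
Let $\Gamma_N=\emptyset$, let $\lambda$ be fixed, and suppose $y_C\in H^1_t$. Then, uniformly for $s_0\in[0,1]$,
\[
 \|\wh m-\wh m_h\|\le C\bigl(h+\dt\sqrt{\log(N+1)}\bigr)\|y_C\|_{H^1_t}.
\]
\end{theorem}

\begin{proof}
Extension by zero is bounded on $H^{1/4}_t$. It is also bounded on the functions in $H^{3/4}_t$ that vanish at the endpoint concerned \cite[Chapter~1, Section~11]{LM}. Since $\Psi(s)\ge c(1+\sqrt s)$, Proposition~\ref{prop:S} shows that
\begin{equation}\label{eq:smoothing}
 S,S^*:H^\theta_t\to H^{\theta+1/2}_t\quad\text{are bounded for }\theta\in\{0,\tfrac14\}.
\end{equation}
In particular $G\wh m-y_C\in H^{1/2}_t$, and hence $\wh q\in H^{3/4}_t$. The map $\mathcal P$ is Lipschitz with $\mathcal P(0)=0$, so $\wh m\in H^{3/4}_t$. One more application of \eqref{eq:smoothing} gives
\begin{equation}\label{eq:boot}
 \|\wh m\|_{H^{3/4}_t}+\|G\wh m-y_C\|_{H^{3/4}_t}\le C\|y_C\|_{H^1_t}.
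\end{equation}

Any $g\in H^{3/4}_t$ is the sum of an affine function of $t$ and a function that vanishes at $0$ and $T$. After extension by zero, the second summand lies in $H^{3/4}(\mathbb R;L^2(\Omega))$. The transform of the first is bounded by $C(1+|\omega|)^{-1}\|g\|_{H^{3/4}_t}$. Since $W(s)^2\le C\dt^2\min\{s,1/\dt\}$, Lemma~\ref{lem:time} yields
\[
 \|(S_h-S_{h,\dt})g\|+\|(S_h-S_{h,\dt})^*g\|\le C\dt\sqrt{\log(N+1)}\,\|g\|_{H^{3/4}_t}.
\]
In \eqref{eq:split}, write $G-G_h=(G-O_hS_h)+O_h(S_h-S_{h,\dt})$. Lemma~\ref{lem:space} bounds the first part. The last estimate, with $g=\wh m$ and $g=O_h^*(G\wh m-y_C)$, bounds the second. Lemma~\ref{lem:control} completes the proof.
\end{proof}

\section{Lower bounds and examples}\label{sec:lower}

\subsection{Sharpness with respect to \texorpdfstring{$\lambda$, $s_0$}{lambda, s0} and the boundary conditions}

Let $Y_{N,\ell}$ be the set of functions $(0,T)\to L^2(\Omega)$ that are polynomials of degree at most $\ell$ in $t$ on each interval of some partition into at most $N$ intervals. The partition may depend on the function. We use the difference operator
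\[
 D_\omega f(t)=\tfrac12\bigl(f(t)-f(t+\pi/\omega)\bigr).
\]
It fixes sinusoids of frequency $\omega$. It multiplies the amplitude of a sinusoid of frequency $\omega'$ by $|\sin(\pi\omega'/(2\omega))|$.

\begin{lemma}\label{lem:detect}
Let $\omega\ge4\pi(\ell+1)N/T$ and $m\in L^2_tL^2_x$. Suppose that, for some $a,a'\ge0$ and $\phi\in\mathbb R$,
\[
 |D_\omega^{\ell+1}\av m(t)-a\cos(\omega t+\phi)|\le a'
 \qquad\text{on }J=\bigl(0,T/2-(\ell+1)\pi/\omega\bigr).
\]
Then $\|m-v\|\ge ca-Ca'$ for all $v\in Y_{N,\ell}$, where $c,C$ depend only on $T$ and $\Omega$.
\end{lemma}

\begin{proof}
Let $E$ be the set of $t\in J$ for which $[t,t+(\ell+1)\pi/\omega]$ contains no breakpoint of $v$. Then
\[
 |E|\ge T/2-N(\ell+1)\pi/\omega\ge T/4,
\]
and $D_\omega^{\ell+1}\av v=0$ on $E$. Consequently,
\[
 |\Omega|^{-1/2}\|m-v\|\ge\|D_\omega^{\ell+1}\av{m-v}\|_{L^2(E)}
 \ge a\|\cos(\omega t+\phi)\|_{L^2(E)}-T^{1/2}a' .
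\]
The inequality $|\cos(\omega t+\phi)|<\sin(\pi/16)$ holds on one eighth of each interval of length $\pi/\omega\le T/4$. It therefore holds on a subset of $(0,T/2)$ of measure less than $T/8$. Thus the last norm is at least $\sin(\pi/16)\sqrt{T/8}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume $l_p<0$. For all $\Gamma_N,\lambda,s_0,N,\ell$ there are targets with $\|y_C\|\le1$ such that
\[
 \inf_{v\in Y_{N,\ell}}\|\wh m-v\|\ge\frac c{\Psi((\ell+1)N/T)},
\]
with $c$ independent of these five quantities.
\end{theorem}

\begin{proof}
Let $\omega=4\pi(\ell+1)N/T$. By Lemmas~\ref{lem:manufactured} and~\ref{lem:waves}, there is a uniform $c_0>0$ such that $c_0w_\omega$ is the optimal control for targets with $\|y_C\|\le1$. Apply Lemma~\ref{lem:detect} with $a=c_0a_\omega$ and $a'=0$, and use $\Psi(4\pi s)\le4\pi\Psi(s)$.
\end{proof}

\begin{cor}[Worst-case control error]\label{cor:main}
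Assume $l_p<0$. For arbitrary $\Gamma_N$,
\[
 \sup_{\|y_C\|\le1}\|\wh m-\wh m_\dt\|\asymp\frac{\dt}{\ce+\sqrt{\dt/\lambda}+\dt}.
\]
If $\Gamma_N=\emptyset$, the meshes are quasi-uniform, and $h\le h_0(\Omega)$, then
\[
 \sup_{\|y_C\|\le1}\|\wh m-\wh m_h\|\asymp h+\frac{\dt}{s_0+\sqrt{\dt/\lambda}+\dt}.
\]
\end{cor}

\begin{proof}
Both discrete controls lie in $Y_{N,0}$. In view of Theorems~\ref{thm:upper} and~\ref{thm:lower}, only the lower bound $ch$ remains. Choose $\psi\in C_c^\infty(\Omega)$ equal to $x_1$ on a ball. By Lemma~\ref{lem:manufactured}, $c_0(T-t)\psi$ is the optimal control for targets with $\|y_C\|\le1$, for a uniform $c_0>0$. On a fine quasi-uniform mesh, the $L^2$ distance from $x_1$ to the piecewise constants on that ball is at least $ch$.
\end{proof}

Letting $h\le\dt\to0$ in Theorem~\ref{thm:lower}, we see that any estimate $\|\wh m-\wh m_h\|\le C_*(h+\dt)\|y_C\|$ requires $C_*\ge c/\ce$. The next proposition shows that $\ce$ can be small for a purely geometric reason, even when $|\Gamma_N|>0$ and $\lambda=1$.

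\begin{proposition}[A small traction-free window]\label{prop:window}
Let $x_0$ be an interior point of a face of $\Omega$, and let $\rho$ be so small that $B_{2\rho}(x_0)\cap\Omega$ is a half ball. If $\Gamma_N\subset B_\rho(x_0)$, then $\ce\le s_0+C\rho^d$. In particular, if $l_p<0$, $s_0=0$ and $\lambda$ is fixed, then for every $h$
\[
 \sup_{\|y_C\|\le1}\|\wh m-\wh m_h\|\ge c\min\{\dt^{1/2},\rho^{-d}\dt\}.
\]
\end{proposition}

\begin{proof}
The field $v=\U1$ vanishes on $\partial\Omega\cap(B_{2\rho}(x_0)\setminus B_\rho(x_0))$. The scaled trace and Poincar\'e inequalities on the half ball, followed by Korn's inequality on $\Omega$, give
\[
 |(\dive v,1)_\Omega|\le\int_{\Gamma_N}|v|\le C\rho^{d/2}\|v\|_V .
\]
By \eqref{eq:id2}, $\|v\|_V^2\le(M1,1)_\Omega-s_0|\Omega|=\alpha(\dive v,1)_\Omega$. Hence $\|v\|_V\le C\rho^{d/2}$ and $\av{M1}\le s_0+C\rho^d$. The second assertion follows from Theorem~\ref{thm:lower}.
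\end{proof}

\subsection{One target for all time grids and degrees}

In the rest of this section we assume that
\begin{equation}\label{eq:degenerate}
 \Gamma_N=\emptyset,\qquad s_0=0,\qquad\lambda\text{ is fixed}.
\end{equation}
Then $\Psi(s)\asymp1+\sqrt s$. We first combine the controls of Lemma~\ref{lem:waves} in a series of Weierstrass type.

\begin{theorem}\label{thm:single}
Assume \eqref{eq:degenerate} and $l_p<0$. There is one pair of targets with $\|y_C\|\le1$ such that, for all $N\ge1$ and $\ell\ge0$,
\[
 \inf_{v\in Y_{N,\ell}}\|\wh m-v\|\ge\frac{c}{\sqrt{(\ell+1)N}\,\log^2(2(\ell+1)N)} .
\]
\end{theorem}

\begin{proof}
Let $B\ge4$ be an even integer and $\omega_j=4\pi B^j/T$. Then $a_{\omega_j}\asymp B^{-j/2}$, with constants independent of $B$. By Lemmas~\ref{lem:manufactured} and~\ref{lem:waves}, the function
\[
 \wh m=c_0\sum_{j\ge1}j^{-2}w_{\omega_j}
\]
is the optimal control for targets with $\|y_C\|\le1$ if $c_0$ is small.

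Let $n\ge1$ be the least integer with $B^n\ge(\ell+1)N$. We apply Lemma~\ref{lem:detect} with $\omega=\omega_n$. The term $j=n$ gives $a\ge cn^{-2}B^{-n/2}$. The terms $j>n$ are annihilated, since $B$ is even. The terms $j<n$ contribute at most
\[
 a'=C\sum_{j<n}j^{-2}B^{-j/2}B^{j-n}\le Cn^{-2}B^{-n/2}\sum_{i\ge1}(1+i)^2B^{-i/2},
\]
where we used $n/j\le1+n-j$. The last sum tends to zero as $B\to\infty$. For a sufficiently large fixed $B$, the distance from $\wh m$ to $Y_{N,\ell}$ is therefore at least $cn^{-2}B^{-n/2}$. The assertion follows from $B^n\le B(\ell+1)N$.
\end{proof}

\subsection{A constant pressure target}

The last two examples use two consequences of \eqref{eq:degenerate}. First, \eqref{eq:R1}, Lemma~\ref{lem:mass} and duality give
\begin{equation}\label{eq:34}
 \|M^{1/2}R(i\omega)f\|_0+\|(R(i\omega)f)^\circ\|_0+\|R(i\omega)f^\circ\|_0
 \le C(1+|\omega|)^{-3/4}\|f\|_0 .
\end{equation}
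Second, $A^{-1}M$ is compact, self-adjoint and injective on $Q$. Thus $Q$ has an orthonormal basis $(e_j)$ with $Me_j=\nu_jAe_j$ and $\nu_j>0$.

\begin{theorem}\label{thm:constant}
Assume \eqref{eq:degenerate}. Let $u_C=0$ and $p_C\equiv K$, where $K$ is a sufficiently large constant. Then neither $\wh m$ nor $\wh q$ belongs to $H^1_t$. Moreover, there is $c_K>0$ such that, for all large $N$ and all $h$,
\[
 \|\wh m-\wh m_h\|\ge c_K\,\dt\sqrt{\log N}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:opt}, $\wh m(T-t)=\mathcal P((Sg)(t))$, where
\[
 g(t)=\gamma_p^{-1}\bigl(\alpha_{p,C}(K-\wh p)-\alpha_{u,C}\,\U^*\wh u\bigr)(T-t).
\]
By \eqref{eq:boot}, $g\in H^{3/4}_t$.

\emph{The terminal misfit.} Since $\U1=0$, the number $\beta=\av{g(0)}$ equals $\gamma_p^{-1}\alpha_{p,C}(K-\av{\wh p(T)})$. The control bounds give $\|\wh m\|\le C$ independently of $K$. By \eqref{eq:apriori} and \eqref{eq:smoothing}, $\|\wh m\|_{H^{1/2}_t}\le CK$. Interpolation yields
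\[
 \|\wh p(T)\|_0\le C\|\wh p\|_{H^{3/4}_t}\le C\|\wh m\|_{H^{1/4}_t}\le CK^{1/2}.
\]
Thus $\beta>0$ for large $K$. Fix such a $K$ and allow constants to depend on it.

\emph{The singular part.} Set $a(t)=\av{(S1)(t)}$. Then $Sg=\beta a+r$, where
\[
 r=\beta(S1)^\circ+S(g(0)^\circ)+S(g-g(0)).
\]
The transform of the indicator function of $(0,T)$ is $O((1+|\omega|)^{-1})$. By \eqref{eq:34} and Proposition~\ref{prop:S}, the first two terms are restrictions of functions in $H^1(\mathbb R;L^2(\Omega))$ that vanish for $t<0$. The same is true of the third term, because $g-g(0)$ has an $H^{3/4}$ extension that vanishes for $t<0$. Hence $r\in H^1_t$ and $r(0)=0$.

Put $c_j=|\Omega|^{-1}(1,e_j)_\Omega^2$, a summable sequence. Expansion in the basis $(e_j)$ gives
\[
 a(t)=\sum_jc_j(1-e^{-t/\nu_j}),\qquad
 \av{R(1/t)1}=\sum_jc_j\frac{t/\nu_j}{1+t/\nu_j}.
\]
These sums are comparable, so \eqref{eq:R3} implies $a(t)\asymp\sqrt t$ on $(0,T)$. The function $a$ is concave. For a large fixed $\Lambda$ and $t<T/\Lambda$, it follows that
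\begin{equation}\label{eq:slope}
 a'(t)\ge\frac{a(\Lambda t)-a(t)}{(\Lambda-1)t}\ge ct^{-1/2}.
\end{equation}

\emph{The control bounds.} For a.e.\ $x$ we have $|r(t,x)|\le\sqrt t\,\|\partial_tr(\cdot,x)\|_{L^2(0,t)}$, and the last norm tends to zero with $t$. Hence there are $t_*\in(0,T/\Lambda)$ and a set $E\subset\Omega$ of positive measure such that $0\le\beta a+r\le L_p$ on $(0,t_*)\times E$. On this set, $\wh m(T-t)=\beta a(t)+r(t)$.

By \eqref{eq:slope}, for $t_k\le t_*$,
\[
 \|a-\bar a^k\|_{L^2(I_k)}^2\ge\tfrac1{12}\dt^3a'(t_k)^2\ge c\,\dt^2/k .
\]
The corresponding error for $r$, over all time intervals together, is at most $\dt\|\partial_tr\|$. Therefore every function that is piecewise constant on the uniform grid has distance at least $c\,\dt\sqrt{\log N}-C\dt$ from $\wh m$, for large $N$. This proves the lower bound. It also shows that $\wh m\notin H^1_t$, and then \eqref{eq:opt} gives $\wh q\notin H^1_t$.
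\end{proof}

\subsection{An example with an active bound}

In \cite{Lee}, the discrete state is compared with the cell averages of the exact state. Poor approximability in time does not by itself bound that error from below. With an active bound, however, the projection turns an oscillation into a nonzero mean source.

\begin{theorem}\label{thm:state}
Assume \eqref{eq:degenerate} and $l_p=0$. Let $u_C=0$ and $p_C(t,x)=\cos(2\pi t/\dt)$. Then $\wh m_h=0$ and $\wh p_h=0$ for every $h$. For small $\dt$,
\[
 \|\wh m-\wh m_h\|\asymp\dt^{1/2},\qquad
 \Bigl(\dt\sum_{k=1}^N\|\overline{\wh p}{}^{\,k}-\wh p_h^{\,k}\|_0^2\Bigr)^{1/2}\asymp\dt^{1/2}.
\]
\end{theorem}

\begin{proof}
The targets have zero cell averages, so the discrete optimum is zero. Put $\omega=2\pi/\dt$, $\xi=R(-i\omega)1$ and $w=\gamma_p^{-1}\alpha_{p,C}S^*p_C$. Since $e^{i\omega T}=1$,
\[
 S^*p_C=\operatorname{Re}(e^{i\omega t}\xi)-\sum_j(\operatorname{Re}\xi,e_j)_Q\,e^{-(T-t)/\nu_j}e_j .
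\]
The squared $L^2(0,T;Q)$ norm of the series is at most $\frac12\|M^{1/2}\xi\|_0^2$. By \eqref{eq:34} and \eqref{eq:R3}, there are $a\asymp\dt^{1/2}$ and $\phi\in\mathbb R$ with
\[
 \|w-a\cos(\omega t+\phi)\|\le C\dt^{3/4}.
\]

The optimality condition is $\wh m=\mathcal P(w-\gamma_p^{-1}G^*O\wh p)$. Testing the corresponding variational inequality with the zero control gives $\|\wh m\|\le\|w\|\le C\dt^{1/2}$. This proves both upper bounds.

For small $\dt$ we have $a\le L_p$, and hence
\[
 \|\wh m-a(\cos(\omega t+\phi))_+\|\le C\dt^{3/4}+C\|\wh p\| .
\]
Fix a nonzero $\psi\in C_c^\infty(\Omega)$ with $\psi\ge0$, and let $\zeta=(T-t)\psi$. Then
\[
 \bigl(a(\cos(\omega t+\phi))_+,\zeta\bigr)\ge c\,\dt^{1/2},\qquad
 (\wh m,\zeta)=(\wh p,M\psi+A\zeta)\le C\|\wh p\| .
\]
It follows that $\|\wh p\|\ge c\,\dt^{1/2}$ for small $\dt$, and therefore $\|\wh m\|\ge c\,\dt^{1/2}$. By Lemma~\ref{lem:time}, the distance from $\wh p$ to its cell averages is at most
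\[
 \|(S-S_\dt)\wh m\|\le C\dt^{1/2}\|\wh m\|\le C\dt .
\]
So the cell averages also have norm at least $c\,\dt^{1/2}$.
\end{proof}

\appendix

\section{Regularity and approximation of the mechanical subsystem}

This appendix proves the half-order spatial estimates used in Section~\ref{sec:upper}. We follow the translation method of \cite{Savare} and correct the divergence of the test function to keep the constants independent of $\lambda$.

\begin{proposition}\label{prop:app}
Let $\Gamma_N=\emptyset$, $F\in L^2(\Omega)^d$ and $p\in Q$. Let $(w,r)\in V\times L^2(\Omega)$ solve
\[
 \mathcal B((w,r),(v,q))=(F,v)_\Omega-\lambda^{-1}\alpha(p,q)_\Omega
 \qquad\forall(v,q)\in V\times L^2(\Omega),
\]
and let $(w_h,r_h)\in V_h\times Q_{T,h}$ be its Galerkin approximation. Put $F_*=F-\alpha\nabla p$. Then $\|w\|_1\le C\|F_*\|_0$ and
\[
 \|w-w_h\|_1^2+\|r-r_h\|_0^2\le Ch\|F_*\|_0\|w\|_1+Ch^2\|F\|_0^2 .
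\]
Moreover, every $y\in Q$ with $Ay\in L^2(\Omega)$ satisfies
\begin{equation}\label{eq:scalar}
 \|y-\mathcal I_hy\|_Q^2\le Ch\|Ay\|_0\|y\|_Q .
\end{equation}
\end{proposition}

\begin{proof}
Eliminating $r=\alpha p-\lambda\dive w$ gives
\begin{equation}\label{eq:lame}
 a_u(w,v)+\lambda(\dive w,\dive v)_\Omega=(F_*,v)_\Omega\qquad\forall v\in H^1_0(\Omega)^d .
\end{equation}
Extend $w$ by zero to $\mathbb R^d$, and set
\[
 X=\bigl(\sqrt{2\mu}\,\varepsilon(w),\sqrt\lambda\dive w\bigr),\qquad Z=\|F_*\|_0\|w\|_1 .
\]
Testing with $w$ gives $c\|w\|_1^2\le\|X\|_0^2\le Z$.

\emph{Translations.} Write $f_\eta=f(\cdot+\eta)$. Since $\Omega$ is Lipschitz, $\overline\Omega$ is covered by finitely many open balls with the following property. For each ball there are a cutoff $0\le\varphi\in C_c^\infty(\mathbb R^d)$, equal to one near the closed ball, and an open cone such that $x+\eta\notin\Omega$ whenever $x\in\operatorname{supp}\varphi\setminus\Omega$ and $\eta$ is a small vector in the cone. For such $\eta$, we have $\varphi(w_\eta-w)\in H^1_0(\Omega)^d$.

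Choose $v_0\in H^1_0(\Omega)^d$ with
\[
 \dive v_0=(\nabla\varphi\cdot(w_\eta-w))^\circ,\qquad\|v_0\|_1\le C|\eta|\,\|w\|_1,
\]
and test \eqref{eq:lame} with $v=\varphi(w_\eta-w)-v_0$. The function $\dive v$ differs from $\varphi\dive(w_\eta-w)$ by a constant, and constants are orthogonal to $\dive w$. Also,
\[
 \|v\|_0+\|\varepsilon(v)-\varphi\,\varepsilon(w_\eta-w)\|_0\le C|\eta|\,\|w\|_1 .
\]
Hence $|\int\varphi X\cdot(X_\eta-X)|\le C|\eta|Z$. With integrals over $\mathbb R^d$,
\[
 \int\varphi|X_\eta-X|^2=\int(\varphi_{-\eta}-\varphi)|X|^2-2\int\varphi X\cdot(X_\eta-X)\le C|\eta|Z .
\]
Every vector $\eta$ is the difference of two vectors in the cone of length at most $C|\eta|$. Summing over the balls and using Korn's inequality on $\mathbb R^d$, we obtain
\[
 \|\nabla(w_\eta-w)\|_{L^2(\mathbb R^d)}^2\le C|\eta|Z
\]
for all small $\eta$. For the remaining $\eta$ this follows from $\|w\|_1^2\le CZ$.

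\emph{Approximation of the displacement.} By the translation estimate, the mollification $w^h$ of $w$ at scale $h$ satisfies
\[
 \|w-w^h\|_1+h\|\nabla^2w^h\|_0\le C(hZ)^{1/2}.
\]
The Scott--Zhang projection is $H^1$-stable, has $H^1$ error $O(h)$ on $H^2(\Omega)$, and preserves zero boundary values. Thus $\|w-\mathcal I_hw\|_1^2\le ChZ$. The same argument, with $X=\sqrt{\kappa_p}\nabla y$ and $v_0=0$, proves \eqref{eq:scalar}.

\emph{Approximation of the total pressure.} Let $e$ be the error of the $L^2$ projection of $r$ onto $Q_{T,h}$. For each nodal basis function $\varphi_i$, the product $\varphi_ie$ has zero mean on the vertex patch $\Omega_i$. Hence there is $v_i\in H^1_0(\Omega_i)^d$ with
\[
 \dive v_i=\varphi_ie,\qquad\|\nabla v_i\|_0\le C\|e\|_{L^2(\Omega_i)} .
\]
The constant depends only on shape regularity. Indeed, the patch consists of boundedly many simplices connected through faces, so one can match the elementwise means by face bubbles and then invert the divergence on each simplex.

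The sum $v=\sum_iv_i$ satisfies $\dive v=e$ and $\|v\|_0+h\|v\|_1\le Ch\|e\|_0$. Therefore
\begin{align*}
 \|e\|_0^2=(r,\dive v)_\Omega
 &=a_u(w-w^h,v)-(F+\dive(2\mu\varepsilon(w^h)),v)_\Omega\\
 &\le C\bigl((hZ)^{1/2}+h\|F\|_0\bigr)\|e\|_0 .
\end{align*}

\emph{The Galerkin error.} Testing with $(0,1)$ gives $\av r=\av{r_h}=\alpha\av p$. The pairs $(w,r^\circ)$ and $(w_h,r_h^\circ)$ solve a Stokes problem with penalty parameter $\lambda^{-1}\le1$ and its Galerkin discretization. Under \eqref{eq:infsup}, the Galerkin error in $H^1\times L^2$ is bounded by a multiple of the best approximation error, uniformly in this parameter \cite[Chapters~4 and~5]{BBF}. The two approximation estimates above finish the proof.
\end{proof}

\end{document}
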